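# The bias of density power divergence Gaussian estimators under log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian estimator of Zhang (2019) is Fisher consistent whenever the mean vector and the covariance matrix are correctly specified. This property is lost by its robust versions, the minimum density power divergence Gaussian estimator (MDPDGE) of Castilla and Zografos (2022) and the restricted estimator (RMDPDGE) of Felipe et al. (2023). We ask how far from the truth they can converge on uncontaminated data. Over all log-concave distributions in dimension $m$, and for every tuning parameter $\tau\in(0,1]$, the worst Mahalanobis bias of the estimated mean has exact order $\tau\sqrt m+\tau^2m$, whether the covariance matrix is known or freely estimated. While $\tau\sqrt m$ is small, the order $\tau\sqrt m$ bounds the bias of both mean and covariance under arbitrary true restrictions. In higher dimension a true restriction can make the estimator explode, and we locate the threshold at $m\sim4\tau^{-2}\log(1/\tau)$. Finally, we determine when the Rao-type test with known covariance keeps its chi-square limit.

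## 1 Introduction

Consider a random sample $Y_1,\dots,Y_n$ from a distribution $P$ on $\mathbb R^m$ with mean $\mu_0$ and positive definite covariance matrix $\Sigma_0$. The model specifies only these two moments. We therefore identify a parameter with a pair $\theta=(\mu,\Sigma)$, and a model with a set $\Theta_0$ of pairs that contains $\theta_0=(\mu_0,\Sigma_0)$. We take $\Theta_0$ closed in the space of all pairs with $\Sigma$ positive definite. It may encode a parametric structure, constraints, or both.

Zhang (2019) estimates $\theta_0$ by maximizing the normal likelihood. Castilla and Zografos (2022) replaced the likelihood by the density power divergence of Basu et al. (1998). Up to an increasing affine transformation, their objective is

$$
H_n^\tau(\theta)=|\Sigma|^{-\tau/2}\Big(\frac1n\sum_{i=1}^n e^{-\tau q_\theta(Y_i)/2}-b\Big),\qquad b=\frac{\tau}{(1+\tau)^{m/2+1}},\tag{1}
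$$

where $q_\theta(y)=(y-\mu)^T\Sigma^{-1}(y-\mu)$ and $|\Sigma|$ is the determinant. Felipe, Jaenada, Miranda and Pardo (2023) maximized (1) under restrictions and built Rao-type tests from its gradient.

The expected normal log-likelihood depends on $P$ only through $\theta_0$, which is why Zhang's method needs no normality. The expectation of (1) depends on more. The calculation in Felipe et al. (2023) showing that the score is centred integrates against the normal density, and its conclusion generally fails for other distributions. The effect is visible in their simulations. On uncontaminated exponential data with $\tau=0.7$, a test of nominal level $0.05$ has empirical level $0.38$ for $n=20$ and $0.64$ for $n=40$.

Since the method is meant for data of unknown shape, it is natural to ask **how large its bias can be when both moments are right and there is no contamination**. Some condition on the shape is needed, as the bias can otherwise be exponential in $m$ (Example 10). We assume only that $P$ has a log-concave density. This covers the exponential model and many elliptical models, and it allows skewness and dependence.

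Basu et al. (1998) showed that under misspecification such estimators converge to the best fitting parameter. For elliptical distributions, equivariance shows that the fitted covariance matrix is a multiple of the true one (see arXiv:2612.12504, Section 2). We know of no earlier sharp bound on the bias over a nonparametric class of distributions.

Our tools come from convex geometry. Klartag and Lehec (2025) proved the thin-shell conjecture, Chen and Klartag (2026) found its sharp constant, and Letwin (2026) extended their bound to all quadratic forms. Brazitikos and Milman (2026) derived small-ball deviation estimates from thin-shell bounds by means of Gaussian tilts, and Kook and Vempala (2026) studied the stability of thin-shell bounds under such tilts. Proposition 2 below is an estimate of the same kind, proved in the form needed here. The contribution of this paper is the analysis of the estimators, which holds for every global maximizer and comes with matching lower bounds.

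Section 2 collects preliminary results. Section 3 bounds the bias of the RMDPDGE and finds the threshold for its explosion. Section 4 contains the main result, the exact order of the bias of the MDPDGE. Rao-type tests are treated in Section 5, and Section 6 concludes. The preliminary results are proved in the Appendix.

## 2 The Gaussian functional and its weighted distribution

Throughout, $0<\tau\le1$, $P$ is log-concave unless stated otherwise, and

$$\delta=\tau\sqrt m .$$

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. Outside the Appendix, $c$ and $C$ are positive universal constants that may change from line to line.

**Definition 1.** Put
$$W_t(\theta)=E\,e^{-tq_\theta(Y)/2},\qquad H^\tau(\theta)=|\Sigma|^{-\tau/2}\big(W_\tau(\theta)-b\big),$$
and let $\mathcal T(\Theta_0)$ be the set of maximizers of $H^\tau$ on $\Theta_0$. The errors of $\theta$ are
$$e_\mu(\theta)=\|\Sigma_0^{-1/2}(\mu-\mu_0)\|,\qquad e_\Sigma(\theta)=\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|.$$
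The *weighted distribution* at $\theta$ has density $e^{-\tau q_\theta/2}/W_\tau(\theta)$ with respect to $P$. We denote it by $\nu$, its mean by $a$ and its covariance matrix by $A$.

Weighting by a power of the model density goes back to Windham (1995). An affine change of coordinates multiplies $H^\tau$ by a positive constant and preserves both errors. Unless other coordinates are specified, we thus take $P$ *isotropic*, that is, $\theta_0=(0,I)$.

We use one deep result (Letwin, 2026, Theorem 1.2; see also Bizeul, 2026). If $Z$ is isotropic and log-concave and $N$ is a symmetric matrix, then

$$\operatorname{Var}(Z^TNZ)\le8\|N\|^2.\tag{2}$$

We also use the Gibbs inequality for the Kullback–Leibler divergence,

$$E_\nu f\le \mathrm{KL}(\nu\|P)+\log E\,e^{f}.\tag{3}$$

**Proposition 2.** *If $Y$ is isotropic and log-concave, then for every $z\in\mathbb R^m$ and every positive semidefinite $M$,*
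$$E\exp\{-\tfrac12(Y-z)^TM(Y-z)\}\le|I+5M|^{-1/10}.$$

The proof is in Appendix A.

**Proposition 3.** *Let $P$ be isotropic and log-concave, and let $\nu$ have mean $a$, covariance matrix $A$ and bounded density $r$ with respect to $P$.*

*(a) If $\mathrm{KL}(\nu\|P)\le D$, then $\|a\|\le\sqrt{2D}+\sqrt2D$.*

*(b) If $\chi^2=\operatorname{Var}_P(r)$, then $\|a\|\le\chi$ and $\|A-I\|\le\sqrt8\chi+\chi^2$.*

The proof is in Appendix B. The next result shows that errors on $\mathcal T(\Theta_0)$ are the asymptotic biases of the estimator.

**Proposition 4.** *For isotropic log-concave $P$ and $h>0$, the set $\{H^\tau\ge h\}$ lies in a compact set depending only on $m,\tau,h$. Suppose that $\sup_{\Theta_0}H^\tau>0$, or that $\Sigma$ is constant on $\Theta_0$. Then $\mathcal T(\Theta_0)$ is nonempty and compact, and the distance to it from any maximizer of $H_n^\tau$ on $\Theta_0$ tends to zero almost surely.*

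The proof is in Appendix C.

We record two consequences of Proposition 2. Put $G_t(\theta)=\log\{|\Sigma|^{-t/2}W_t(\theta)\}$ and

$$D(\theta)=\log\frac{W_{2\tau}(\theta)}{W_\tau(\theta)^2}=G_{2\tau}(\theta)-2G_\tau(\theta).\tag{4}$$

The weighted distribution has $\chi^2=e^{D(\theta)}-1$ and, by Jensen's inequality, $\mathrm{KL}(\nu\|P)\le D(\theta)$.

First, Jensen's inequality, Proposition 2 and $\log(1+x)\ge x-x^2/2$ give, for all $t>0$ and all $\mu$,

$$\log W_t(\theta_0)\ge-\frac{tm}2,\qquad \log W_t(\mu,I)\le-\frac{tm}2+\frac54t^2m.\tag{5}$$

Second, let $l_1,\dots,l_m$ be the eigenvalues of $\Sigma^{-1}$. For $t<1/5$,

$$G_t(\theta)\le\sum_i\Big\{\frac t2\log l_i-\frac1{10}\log(1+5tl_i)\Big\}\le\frac{m(1-5t)}{10}\log(1-5t)\le-\frac{tm}2+\frac52t^2m,$$

because each summand is largest at $l_i=1/(1-5t)$. Taking $t=2\tau$ in this bound and using (4), we obtain for $\tau<1/10$

$$G_\tau(\theta)\ge-\frac{\tau m}2-\eta\quad\Longrightarrow\quad D(\theta)\le10\delta^2+2\eta.\tag{6}$$

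## 3 Asymptotic bias of the RMDPDGE

Every $\theta\in\mathcal T(\Theta_0)$ satisfies $H^\tau(\theta)\ge H^\tau(\theta_0)$. Our upper bounds use nothing else, so they hold uniformly over all true restrictions, smooth or not.

**Theorem 5.** *If $\Sigma=\Sigma_0$ on $\Theta_0$, then every $\theta\in\mathcal T(\Theta_0)$ satisfies*
$$e_\mu(\theta)\le7\tau\sqrt m+15\tau^2m.$$

**Proof.** We have $W_\tau(\theta)\ge W_\tau(\theta_0)$, so (4) and (5) give $D(\theta)\le5\delta^2$. By Proposition 3(a), $\|a\|\le\sqrt{10}\,\delta+5\sqrt2\,\delta^2$. Jensen's inequality under $\nu$ gives

$$1\ge\frac{W_\tau(\theta_0)}{W_\tau(\theta)}=E_\nu\, e^{\tau(\|Y-\mu\|^2-\|Y\|^2)/2}\ge e^{\tau(\|\mu\|^2-2a^T\mu)/2}.$$

Hence $\|\mu\|\le2\|a\|$. ∎

**Theorem 6.** *There are universal constants $c_0,C>0$ such that, if $\tau\sqrt m\le c_0$, then for every model the set $\mathcal T(\Theta_0)$ is nonempty and its elements satisfy*
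$$e_\mu(\theta)+e_\Sigma(\theta)\le C\tau\sqrt m.$$

**Proof.** We take $c_0<1/10$ and decrease it as needed. Note that $\tau\le\delta$. We have
$$b\le\tau e^{-\tau m/2+\delta^2/4}\le2\tau e^{-\tau m/2},$$
so $H^\tau(\theta_0)\ge(1-2\tau)e^{-\tau m/2}>0$ and Proposition 4 applies.

Fix $\theta\in\mathcal T(\Theta_0)$ and write
$$G=G_\tau(\theta),\qquad G_0=G_\tau(\theta_0),\qquad s=-\tfrac12\log|\Sigma|,\qquad\beta=be^{-G}.$$
From $e^G\ge H^\tau(\theta)\ge H^\tau(\theta_0)$ we get $\beta\le3\tau$ and $G\ge-\tau m/2-3\tau$. Then (6) gives the preliminary bound $D(\theta)\le10\delta^2+6\tau\le7c_0$.

The inequality $H^\tau(\theta)\ge H^\tau(\theta_0)$ reads $e^{G_0-G}\le1-\beta(e^{\tau s}-1)$. Using $e^x\ge1+x$ on both sides,

$$G_0-G\le-\beta\tau s.\tag{7}$$

On the other hand, by Jensen's inequality,

$$G_0-G=\log E_\nu\, e^{\tau(q_\theta(Y)-\|Y\|^2-2s)/2}\ge\frac\tau2\big(E_\nu q_\theta-E_\nu\|Y\|^2-2s\big).$$

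Together with (7), this gives

$$(1-\beta)\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}A)+q_\theta(a)\le\operatorname{tr}A+\|a\|^2.$$

Put $B=A/(1-\beta)$, and let $S(B,\Sigma)=\operatorname{tr}(\Sigma^{-1}B)-\log|\Sigma^{-1}B|-m\ge0$ be Stein's loss. The last inequality becomes

$$S(B,\Sigma)+\frac{q_\theta(a)}{1-\beta}\le S(B,I)+\frac{\|a\|^2}{1-\beta}.\tag{8}$$

Let $\epsilon=\sqrt{D(\theta)}+\delta$, which is small if $c_0$ is. Proposition 3(b) and $\beta\sqrt m\le3\delta$ give $\|a\|+\|B-I\|\le C\epsilon$. Put $\phi(x)=x-1-\log x$. Since $\phi(x)\le(x-1)^2$ on $[1/2,2]$, the right side of (8) is at most $C\epsilon^2$.

Now $S(B,\Sigma)=\sum_i\phi(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $B^{1/2}\Sigma^{-1}B^{1/2}$. For small $c_0$ they must all lie in $[1/2,2]$, where $(1/x-1)^2\le C\phi(x)$. Hence $\|\Sigma-B\|\le C\epsilon$. The bound on $q_\theta(a)$ in (8) then gives $\|\mu-a\|\le C\epsilon$. Therefore

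$$\|\mu\|+\|\Sigma-I\|\le C\big(\sqrt{D(\theta)}+\delta\big).\tag{9}$$

It remains to improve the preliminary bound on $D(\theta)$. For small $c_0$, (9) gives $\|\Sigma-I\|\le1/2$, so $|s|\le\sqrt m$. By (7) and (5),
$$G\ge G_0-3\tau^2\sqrt m\ge-\tau m/2-3\delta^2.$$
Now (6) gives $D(\theta)\le16\delta^2$, and (9) completes the proof. ∎

Unlike Theorem 5, Theorem 6 cannot extend to all dimensions. Define

$$m_1(\tau)=\frac{2\log(1+1/\tau)}{\tau-\log(1+\tau)},\qquad m_2(\tau)=\frac{2\log(2+2/\tau)}{\tau-\log(1+\tau)}.$$

Both are asymptotic to $4\tau^{-2}\log(1/\tau)$ as $\tau\to0$.

**Theorem 7.**

*(a) If $m<m_1(\tau)$, then for every log-concave $P$ and every model, $\mathcal T(\Theta_0)$ is nonempty, and $e_\mu+e_\Sigma$ is bounded on it by a constant depending only on $m$ and $\tau$.*

*(b) Let $\tau\le1/3$ and $m>m_2(\tau)$, and consider the restricted model*
$$\mu=0,\qquad\Sigma=\operatorname{diag}(\sigma^2,1,\dots,1),\qquad\sigma>0.$$
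*There is an isotropic log-concave $P$ such that, almost surely for all large $n$, the RMDPDGE does not exist and every maximizing sequence of $H_n^\tau$ has $\sigma\to\infty$.*

**Proof.** (a) The condition is equivalent to $b<e^{-\tau m/2}$. By (5), $H^\tau(\theta_0)\ge e^{-\tau m/2}-b>0$, and Proposition 4 applies.

(b) The condition is equivalent to $b>2e^{-\tau m/2}$. Since $b<1/4$, it forces $m>12$. Put $k=m-1$ and $Y=(Z,V)$, where $Z$ is standard normal and $V$ is independent of $Z$ and uniform on the centred ball of radius $\sqrt{k+2}$ in $\mathbb R^k$. This vector is isotropic and log-concave.

For a standard exponential variable $\mathcal E$ we may write $\|V\|^2=(k+2)e^{-2\mathcal E/k}\ge(k+2)(1-2\mathcal E/k)$. Hence

$$E\,e^{-\tau\|V\|^2/2}\le\frac{e^{-\tau(k+2)/2}}{1-\tau(k+2)/k}\le2e^{-\tau m/2}<b.$$

As $q_\theta(Y)\ge\|V\|^2$ throughout the model, the strong law gives $\gamma>0$ such that, eventually,
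$$-b\sigma^{-\tau}\le H_n^\tau(\theta)\le-\gamma\sigma^{-\tau}\quad\text{for all }\sigma>0.$$
The supremum is zero and is approached only as $\sigma\to\infty$. ∎

For $\tau=1/3$, explosion is thus impossible for $m\le60$ and possible for every $m\ge92$.

## 4 Exact order of the bias of the MDPDGE

We now consider the *location model*, in which $\mu$ is free and $\Sigma=\Sigma_0$, and the *full model*, in which both are free.

**Theorem 8.** *There are universal constants $c,C>0$ such that, in either model, for all $m\ge1$ and $0<\tau\le1$,*

$$c\,(\tau\sqrt m+\tau^2m)\le\sup_P\min_{\theta\in\mathcal T(\Theta_0)}e_\mu(\theta)\le\sup_P\max_{\theta\in\mathcal T(\Theta_0)}e_\mu(\theta)\le C\,(\tau\sqrt m+\tau^2m).$$

*The suprema are over all log-concave distributions, and $\mathcal T(\Theta_0)$ is always nonempty.*

**Proof.** *Step 1: bounds at a maximizer.* In the full model, take $\theta_1=(0,(1+\tau)I)$. By Jensen's inequality, $W_\tau(\theta_1)\ge e^{-\tau m/(2+2\tau)}\ge(1+\tau)^{-m/2}$. Hence

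$$H^\tau(\theta_1)\ge(1+\tau)^{-\tau m/2-m/2-1}\ge e^{-\tau m/2-\delta^2/2-\tau}.\tag{10}$$

By Proposition 4, maximizers exist in both models. Let $\theta$ be one.

In the full model, $W_\tau(\theta)>b$, and both $e^{G_\tau(\theta)}$ and $|\Sigma|^{-\tau/2}$ are at least the right side of (10). In particular $\log|\Sigma|\le4m$. If $\tau<1/10$, then (6) gives $D(\theta)\le11\delta^2+2\tau$. If $\tau\ge1/10$, then $W_{2\tau}\le W_\tau$ gives
$$D(\theta)\le-\log b\le\log11+m/2\le3m\le300\delta^2.$$
In the location model, $D(\theta)\le-\log W_\tau(\theta)\le\tau m/2$. So in both models

$$D(\theta)\le3m,\qquad\log|\Sigma|\le4m.\tag{11}$$

Differentiating $H^\tau$ with respect to $\mu$ gives $\mu=a$. In the full model, differentiating with respect to $\Sigma^{-1}$ also gives

$$A=\{1-b/W_\tau(\theta)\}\,\Sigma.\tag{12}$$

*Step 2: the upper bound.* Theorem 5 covers the location model, and Theorem 6 covers the full model when $\delta\le c_0$. If $\delta>c_0$, then $\tau\le\delta^2/c_0$, so Step 1 gives $D(\theta)\le C\delta^2$. Since $\mu=a$, Proposition 3(a) gives the bound.

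*Step 3: the weighted distribution does not collapse.* Put $M=\tau\Sigma^{-1}$ and
$$\rho=\operatorname{tr}(MA)=\tau E_\nu q_\theta.$$
This quantity is affine invariant. By (3), Proposition 2 and (11), for all $t>0$,

$$\frac t2E_\nu q_\theta\ge-\log W_t(\theta)-3m\ge\frac1{10}\log|5t\Sigma^{-1}|-3m\ge\frac m{10}\{\log(5t)-34\}.$$

Taking for $t$ a large universal constant, we find $c_1\in(0,1]$ such that

$$\rho\ge c_1\tau m.\tag{13}$$

*Step 4: a distribution with bias at least $c\delta$.* Let $Y$ have independent standard exponential coordinates, so that $\mu_0=(1,\dots,1)^T$ and $\Sigma_0=I$. Since $\mu=a$, the density of $\nu$ on the positive orthant is proportional to $e^{-U}$, where
$$U(y)=\sum_iy_i+\tfrac12(y-a)^TM(y-a).$$
Integration by parts gives $\int y_i\,\partial_iU\,d\nu=1$, that is, $a_i+(MA)_{ii}=1$. Summing over $i$ gives $\sum_i(1-\mu_i)=\rho$. By the Cauchy–Schwarz inequality and (13),
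$$e_\mu(\theta)\ge\rho/\sqrt m\ge c_1\delta.$$

*Step 5: a distribution with bias at least $c\delta^2$.* Put $k=m-1$ and $u=c_1\tau/4$. If $ku^2<2$, then $\delta$ is bounded by a universal constant and Step 4 suffices. Assume $ku^2\ge2$. Let $Y=(X,V)$ have density proportional to

$$\exp\Big\{-\frac{(1-u)kx}2-\frac{\|v\|^2}{2x}\Big\},\qquad0<x\le1,\quad v\in\mathbb R^k.$$

This density is log-concave, because $\|v\|^2/x$ is jointly convex. Given $X$, the vector $V$ is $\mathcal N(0,XI)$, so $\Sigma_0$ is diagonal.

The density of $X$ is proportional to $x^{k/2}e^{-(1-u)kx/2}$, and its logarithmic derivative is at least $ku/2$ on $(0,1]$. Thus $1-X$ is stochastically smaller than an exponential variable with rate $ku/2$, and

$$EX\ge1-\frac2{ku}\ge1-u,\qquad\sqrt{\operatorname{Var}X}\le\frac{\sqrt8}{ku}.\tag{14}$$

We integrate by parts under $\nu$ as in Step 4. All terms are integrable, since $d\nu/dP$ is bounded and $E(\|V\|^2/X)=k$. The last $k$ coordinates give

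$$E_\nu\frac{\|V\|^2}X+\rho-(MA)_{11}=k.$$

For the first coordinate, $\int_0^1x\,\partial_xU\,e^{-U}dx=\int_0^1e^{-U}dx-e^{-U(1,v)}$, where $e^{-U}$ is now the density of this $\nu$. Hence

$$\frac{(1-u)k}2E_\nu X-\frac12E_\nu\frac{\|V\|^2}X+(MA)_{11}\le1.$$

We have $(MA)_{11}\ge0$. In the location model this holds because $M$ is diagonal, and in the full model it follows from (12). Adding half of the first relation to the second, and using $\rho\ge4uk$ and $2/k\le u$, we obtain

$$\mu_1=E_\nu X\le\frac{1+(2-\rho)/k}{1-u}\le\frac{1-3u}{1-u}\le1-2u.$$

By (14),
$$e_\mu(\theta)\ge\frac{EX-\mu_1}{\sqrt{\operatorname{Var}X}}\ge\frac{ku^2}{\sqrt8}\ge c\delta^2.$$
The larger of the bounds in Steps 4 and 5 is at least $c(\delta+\delta^2)$. ∎

**Remark 9.** Theorem 8 shows that the orders in Theorems 5 and 6 are optimal. Three further comments concern the location model.

(i) The maximizer is the mode of $P*\mathcal N(0,\Sigma_0/\tau)$. The theorem is therefore also a mean–mode inequality, of sharp order, for log-concave densities smoothed by a Gaussian kernel.

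(ii) The term $\tau^2m$ comes from dependence. For independent coordinates the objective factorizes, and the case $m=1$ gives $e_\mu\le C\tau\sqrt m$.

(iii) The constants are moderate for small $\tau$. Indeed,
$$\rho=-2\log W_\tau(\theta)-2\,\mathrm{KL}(\nu\|P)\ge(1-12.5\tau)\tau m,$$
by (5) and $D(\theta)\le5\delta^2$. The worst bias therefore lies between $(1-12.5\tau)\delta$ and $\sqrt{10}\,\delta+5\sqrt2\,\delta^2$.

**Example 10** (No shape assumption). Let $k=m-1\ge1$, $x=(1+\tau)^{k/4}$ and $p=1/(1+x^2)$. Let $Y=(x,0)$ with probability $p$. Otherwise let $Y=(-1/x,\,Z/\sqrt{1-p})$, with $Z\sim\mathcal N(0,I_k)$. Then $Y$ is isotropic.

In the location model, any maximizer has the form $(\mu_1,0)$, and there

$$W_\tau=p\,e^{-\tau(\mu_1-x)^2/2}+p'e^{-\tau(\mu_1+1/x)^2/2},\qquad p'=(1-p)\Big(1+\frac\tau{1-p}\Big)^{-k/2}<p.$$

Reflection about the midpoint of $x$ and $-1/x$ shows that $\mu_1\ge(x-1/x)/2$. The bias is thus at least $\{(1+\tau)^{(m-1)/4}-1\}/2$.

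## 5 Rao-type tests

Suppose that the covariance matrix is known and that the mean depends smoothly on a parameter of fixed dimension $d$. Standardize so that $Y$ is isotropic under the simple null hypothesis. Assume that the Jacobian of the mean has rank $d$ there, and let the columns of $O$ be an orthonormal basis of its range. The Rao-type statistic of Felipe et al. (2023) then becomes

$$R_\tau=(1+2\tau)^{m/2+1}\Big\|\frac1{\sqrt n}\sum_{i=1}^nO^TY_i\,e^{-\tau\|Y_i\|^2/2}\Big\|^2.$$

We allow $m$, $\tau$, $O$ and $P$ to depend on $n$.

**Theorem 11.** *Assume that the null hypothesis holds and that $\tau^2m\to0$.*

*(a) If $n\tau^2m\to0$, then $R_\tau\to\chi_d^2$ in law for every sequence of log-concave distributions.*

*(b) Let $n\tau^2m\to\lambda\in(0,\infty]$. Suppose that the coordinates are independent centred standard exponential variables and that the parameter is a common shift. Then $R_\tau$ converges in law to the noncentral $\chi_1^2(\lambda)$ if $\lambda<\infty$, and to infinity in probability if $\lambda=\infty$.*

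**Proof.** Put $\xi=O^TY$ and $w=e^{\tau(m-\|Y\|^2)/2}$. By (5), $1\le Ew^j\le e^{5j^2\delta^2/4}$ for $j=1,\dots,4$. Hence
$$E(w-1)^4\to0,\qquad\operatorname{Var}w\le e^{5\delta^2}-1.$$
By (2), $E\|\xi\|^4\le d^2+8d$. The Cauchy–Schwarz inequality then gives $E\|\xi(w-1)\|^2\to0$. By Lyapunov's theorem,
$$Z_n=n^{-1/2}\sum_i\{\xi_iw_i-E(\xi w)\}\to\mathcal N(0,I_d)\quad\text{in law}.$$
Since $(1+2\tau)^{m/2+1}e^{-\tau m}\to1$,
$$R_\tau=(1+o(1))\,\|Z_n+\sqrt n\,E(\xi w)\|^2.$$
As $\xi$ is isotropic, $\|E(\xi w)\|^2\le\operatorname{Var}w\le(5+o(1))\delta^2$. This proves (a).

For (b), $O=m^{-1/2}(1,\dots,1)^T$. If $X$ is one coordinate, then $EX^3=2$, and independence gives

$$E(\xi w)=\sqrt m\,\frac{E(Xe^{-\tau X^2/2})}{Ee^{-\tau X^2/2}}\,Ew=-(1+o(1))\,\delta .$$

Substitution in the expression for $R_\tau$ proves (b). ∎

**Example 12** (Exponential model). The same effect appears in the model simulated by Felipe et al. (2023), whose variance is the square of the mean. With $X=Y/\mu_0-1$, the score at the true value is a positive multiple of
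$$(X^2+X-1)e^{-\tau X^2/2}+\tau(1+\tau)^{-3/2}.$$
For exponential data $EX^3=2$ and $EX^4=9$, so this has expectation $-4\tau+O(\tau^2)$. By the law of large numbers, the level of the test tends to one for every sufficiently small fixed $\tau>0$.

## 6 Conclusions

When only two moments are specified, a positive tuning parameter costs bias as well as efficiency. For log-concave data the relevant quantity is $\tau\sqrt m$. While it is small, it gives the worst order of the bias under all true restrictions. When it is large, the worst bias of the mean in the location and full models grows like its square, and a restricted covariance structure can make the estimator explode. The tuning parameter should therefore depend on the dimension and, for testing, on the sample size.

For general covariance restrictions with $\tau\sqrt m>c_0$ and $m<m_1(\tau)$, we have proved only that the worst bias is finite. The optimal constants in Theorem 8 remain open. Discrete distributions, such as the Poisson, are not covered.

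## 7 Appendix

We use the following standard facts. A log-concave probability density is bounded by $Ce^{-c\|y\|}$, with constants depending on the density. Log-concavity is preserved by linear images and by multiplication by log-concave functions. Finally, for a convex differentiable $f$ on $(0,\infty)$ and positive definite $A,A'$, Klein's inequality states that
$$\operatorname{tr}f(A')\ge\operatorname{tr}f(A)+\operatorname{tr}\{f'(A)(A'-A)\}.$$
Functions of symmetric matrices, including the positive part, act on the eigenvalues.

### 7.1 Appendix A (Proof of Proposition 2)

We combine a minorize–maximize step, of the type used by Fujisawa and Eguchi (2008), with the finite-dimensional mountain pass argument of Courant (1950).

Fix $K>5$. Let $\mathcal Q$ be the closed convex cone of nonnegative polynomials of degree at most two. Each $q\in\mathcal Q$ has the form $(y-z)^TM_q(y-z)+\gamma$, with $M_q\succeq0$ and $\gamma\ge0$. Define

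$$\Phi(q)=\log E\,e^{-q(Y)/2}+\frac1{2K}\log|I+KM_q|.$$

It suffices to prove that $\Phi\le0$ and then let $K\downarrow5$.

Let $\nu_q$ be the probability distribution proportional to $e^{-q/2}P$, with mean $a_q$ and covariance matrix $A_q\succ0$. It is log-concave. By dominated convergence, $\Phi$ and all moments of $\nu_q$ are continuous on $\mathcal Q$.

*Step 1: the sets $\{\Phi\ge l\}$ are compact.* Bound the density of $P$ by $C\prod_ie^{-c|y_i|}$ in an eigenbasis of $M_q$, with constants independent of the basis. Integrating coordinatewise gives $Ee^{-q/2}\le C'|I+M_q|^{-1/2}$. Hence
$$\Phi(q)\le C''-\tfrac12(1-1/K)\log|I+M_q|,$$
so $M_q$ is bounded on $\{\Phi\ge l\}$.

The function $\sqrt q$ is $\|M_q\|^{1/2}$-Lipschitz. If $q(0)\to\infty$ with $M_q$ bounded, then $q\to\infty$ pointwise and $\Phi(q)\to-\infty$. So $q(0)$ is bounded too, and so is $\|\nabla q(0)\|\le2\{q(0)\|M_q\|\}^{1/2}$.

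*Step 2: an ascent map.* For $A\succ0$, consider the strictly concave function
$$M\mapsto\frac1{2K}\log|I+KM|-\frac12\operatorname{tr}(AM),\qquad M\succeq0.$$
At $M(A)=(A^{-1}-I)_+/K$ its gradient is $-(A-I)_+/2$, which is negative semidefinite and orthogonal to $M(A)$. Thus $M(A)$ is its unique maximizer. With $\phi(x)=x-1-\log x$, the maximum is
$$F(A)=\frac1{2K}\operatorname{tr}\phi(\min(A,I)).$$

Define
$$(Tq)(y)=(y-a_q)^TM(A_q)(y-a_q),\qquad\Xi(q)=F(A_q)-\mathrm{KL}(\nu_q\|P).$$
The map $T:\mathcal Q\to\mathcal Q$ is continuous. From the identity
$$\log Ee^{-q/2}=-\mathrm{KL}(\nu_q\|P)-\tfrac12q(a_q)-\tfrac12\operatorname{tr}(A_qM_q)$$
we get $\Phi(q)\le\Xi(q)$. Equality holds exactly when $q(a_q)=0$ and $M_q=M(A_q)$, that is, when $q=Tq$. Inequality (3), with $\nu=\nu_q$ and $f=-Tq/2$, gives $\Xi(q)\le\Phi(Tq)$. Therefore

$$\Phi(Tq)>\Phi(q)\quad\text{unless }Tq=q.\tag{15}$$

*Step 3: every fixed point is a strict local maximum of $\Phi$ on $\mathcal Q$.* Let $Tq=q$, and let $q'\in\mathcal Q\setminus\{q\}$ be close to $q$. Write $\nu,a,A,M$ for the objects attached to $q$, use primes for those attached to $q'$, and put $h=a'-a$.

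If $q'-q$ is constant, that constant is positive because $q(a)=0$, and so $\Phi(q')<\Phi(q)$. Assume that $q'-q$ is not constant.

Write $2KF(A)=\operatorname{tr}\phi(A)-\operatorname{tr}\phi(\max(A,I))$. With Stein's loss $S$ as in (8),
$$\operatorname{tr}\phi(A')-\operatorname{tr}\phi(A)=S(A',A)+\operatorname{tr}\{(I-A^{-1})(A'-A)\}.$$
Klein's inequality for the convex function $\phi(\max(x,1))$ then gives
$$F(A')-F(A)\le\frac{S(A',A)}{2K}-\frac12\operatorname{tr}\{M(A'-A)\}.$$
Since $\log(d\nu/dP)$ equals $-q/2$ up to a constant,
$$\mathrm{KL}(\nu'\|P)-\mathrm{KL}(\nu\|P)=\mathrm{KL}(\nu'\|\nu)-\tfrac12\operatorname{tr}\{M(A'-A)\}-\tfrac12h^TMh.$$
Subtracting, and using $M\preceq A^{-1}/K$, we obtain

$$\Phi(q')-\Phi(q)\le\Xi(q')-\Xi(q)\le\frac{S(A',A)+h^TA^{-1}h}{2K}-\mathrm{KL}(\nu'\|\nu).\tag{16}$$

Put $g=(q'-q)/2$ and $\sigma^2=\operatorname{Var}_\nu g>0$. Let $\nu_t$ correspond to $q+t(q'-q)\in\mathcal Q$, for $0\le t\le1$. For every polynomial $f$ of degree at most two,

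$$\mathrm{KL}(\nu'\|\nu)=\int_0^1t\operatorname{Var}_{\nu_t}(g)\,dt,\qquad E_{\nu'}f-E_\nu f=-\int_0^1\operatorname{Cov}_{\nu_t}(f,g)\,dt.$$

On the finite-dimensional space of such polynomials modulo constants, $\operatorname{Cov}_\nu$ is an inner product, and $\operatorname{Cov}_{\nu_t}$ converges to it uniformly in $t$ as $q'\to q$. Hence

$$\mathrm{KL}(\nu'\|\nu)=(\tfrac12+o(1))\sigma^2,\qquad|E_{\nu'}f-E_\nu f|\le(1+o(1))\,\sigma\sqrt{\operatorname{Var}_\nu f},$$

uniformly in $f$.

Under $\nu$, the vector $Z=A^{-1/2}(Y-a)$ is isotropic and log-concave. Taking $f$ linear in $Z$ gives $h^TA^{-1}h\le(1+o(1))\sigma^2$. Taking $f=Z^TNZ$ and using (2) gives $\|E_{\nu'}ZZ^T-I\|\le(\sqrt8+o(1))\sigma$. As $\|E_{\nu'}Z\|^2=O(\sigma^2)$, the same bound holds for $\|A^{-1/2}A'A^{-1/2}-I\|$. Thus $S(A',A)\le(4+o(1))\sigma^2$.

The right side of (16) is therefore at most $\{5/(2K)-1/2+o(1)\}\sigma^2$, which is negative for $q'$ close to $q$.

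*Step 4: conclusion.* By isotropy, $T0=0$, and $\Phi(0)=0$. Suppose that $\sup\Phi>0$. By Step 1 the supremum is attained at some $q^*\ne0$, and (15) gives $Tq^*=q^*$.

Let $l^*$ be the supremum of the levels $l$ for which $0$ and $q^*$ lie in one connected component of $\{\Phi\ge l\}$. The segment from $0$ to $q^*$ shows that $l^*>-\infty$, and clearly $l^*\le0$. For $l<l^*$ these components are nested compact connected sets. Their intersection $\mathcal C$ is therefore compact and connected. It contains $0$ and $q^*$, and $\Phi\ge l^*$ on it.

Let $q\in\mathcal C$. If $Tq\ne q$, then $\Phi(Tq)>l^*$ by (15). If $Tq=q$, then $\Phi(Tq)>l^*$ by Step 3, because $q$ is not isolated in $\mathcal C$. Thus $T(\mathcal C)$ is a compact connected set containing $0$ and $q^*$ on which $\min\Phi>l^*$. This contradicts the definition of $l^*$. ∎

### 7.2 Appendix B (Proof of Proposition 3)

(a) Fix a unit vector $e$ and let $\psi(t)=\log E\exp(t\,e^TY)$. The set where $\psi$ is finite is an open interval containing zero, because each integrable exponential tilt of $e^TY$ is log-concave and so has exponential tails.

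The tilted law has variance $\psi''$ and third central moment $\psi'''$. Inequality (2) in dimension one and the Cauchy–Schwarz inequality give $\psi'''\le\sqrt8\,(\psi'')^{3/2}$. Since $\psi''(0)=1$ and $\psi(0)=\psi'(0)=0$, integration yields

$$\psi''(t)\le\frac1{(1-\sqrt2t)^2},\qquad\psi(t)\le\frac{t^2}{2(1-\sqrt2t)}$$

for $0\le t<1/\sqrt2$ in that interval. By Fatou's lemma and openness, the interval contains all of $[0,1/\sqrt2)$.

By (3), $e^Ta\le\{D+\psi(t)\}/t$. The case $D=0$ is trivial. Otherwise take $t=\sqrt{2D}/(1+2\sqrt D)$, which gives $e^Ta\le\sqrt{2D}+\sqrt2D$.

(b) For a unit vector $e$, $e^Ta=\operatorname{Cov}_P(e^TY,r)\le\chi$. For symmetric $N$, (2) gives
$$\operatorname{tr}\{N(A+aa^T-I)\}=\operatorname{Cov}_P(Y^TNY,r)\le\sqrt8\,\|N\|\chi.$$
Hence $\|A-I\|\le\sqrt8\chi+\|a\|^2\le\sqrt8\chi+\chi^2$. ∎

### 7.3 Appendix C (Proof of Proposition 4)

Let $\mathcal K_h=\{\theta:W_\tau(\theta)\ge h,\ |\Sigma|^{-\tau/2}\ge h\}$. On this set Proposition 2 gives $|I+5\tau\Sigma^{-1}|\le h^{-10}$, so the eigenvalues of $\Sigma$ are bounded below. The bound on $|\Sigma|$ then bounds them above, say by $L$. Markov's inequality gives
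$$h\le W_\tau(\theta)\le\frac{4m}{\|\mu\|^2}+e^{-\tau\|\mu\|^2/(8L)},$$
which bounds $\mu$. All these bounds depend only on $m,\tau,h$.

We have $\{H^\tau\ge h\}\subset\mathcal K_{\min(h,b)}$. If $\Sigma=I$ on $\Theta_0$, then $\Theta_0\cap\{W_\tau\ge h\}\subset\mathcal K_h$ for $h\le1$. In either case of the proposition, continuity shows that $\mathcal T(\Theta_0)$ is nonempty and compact.

The superlevel sets of the functions $e^{-\tau q_\theta/2}$ are ellipsoids, which form a Vapnik–Chervonenkis class. Integrating over levels shows that the sample average in (1) converges to $W_\tau(\theta)$ uniformly in $\theta$, almost surely. The preceding inclusions, with smaller $h$, then confine the maximization of $H_n^\tau$ to one compact set for all large $n$. On that set $H_n^\tau\to H^\tau$ uniformly, so every limit point of maximizers belongs to $\mathcal T(\Theta_0)$. ∎
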